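# Short Proofs that Noisy Spiking Neurons with Temporal Coding are more Powerful than Sigmoidal Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Maass's theorem that noisy spiking neurons can simulate any feedforward sigmoidal neural net in temporal coding, in a time that depends only on its depth. The onset of a postsynaptic potential serves as the nonlinearity, so the auxiliary saturation circuits of the original proof and their case analysis disappear. We also derive the accompanying lower bound for sigmoidal nets, improved by a factor of two, from a few lines of linear algebra.

## 1 Introduction and Definitions

We work in the model of [Maass, 1996] and give new proofs of its simulation theorem (Theorem 2.1) and its lower bound (Theorem 4.1). Neither proof relies on a cited result. We write $y_+ := \max(y,0)$.

A *spiking neuron network* is a finite directed graph whose nodes are called neurons and whose edges are called synapses. A synapse $\langle u,v\rangle$ carries a weight $w_{u,v}\ge 0$, a delay $d_{u,v}\ge 0$ and a response function $\varepsilon_{u,v}$. A spike of $u$ at time $t'$ contributes the *postsynaptic potential* (PSP) $w_{u,v}\,\varepsilon_{u,v}(t-t')$ to $v$ at all times $t>t'$. The *potential* $P_v(t)$ is the sum of these contributions. Time starts at $0$, and the spikes of input neurons are prescribed. Every other neuron compares its potential with a threshold, which until its first spike has a resting value $\theta_v>0$ of our choice.

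Of the assumptions that [Maass, 1996] makes about response and threshold functions we need only two. Here $0<\gamma<\Delta$ are arbitrary constants.

**(A1)** PSP's begin linearly: $\varepsilon_{u,v}(t)=\pm(t-d_{u,v})_+$ for $t\le d_{u,v}+\Delta$.

**(A2)** After a spike, the threshold is so high that the neuron cannot fire again within time $\gamma$.

We absorb the sign in (A1) into the weight, so that weights may be negative.

A *noisy* neuron is disturbed in two ways. First, arbitrary bounded functions are added to its potential and to its threshold. Until its first spike it is therefore driven by
$$D_v(t)=P_v(t)-\theta_v+\nu_v(t),\qquad |\nu_v(t)|\le B,$$
for some constant $B$. Second, it fires at random, with a probability that tends to $0$ as $D_v\to-\infty$ and to $1$ as $D_v\to\infty$. We spell out this condition in the form in which the Appendix of [Maass, 1996] uses it. For all $h,H,p>0$ there is a $K$ such that, for $t\le H$ and conditionally on the spike trains of all earlier layers:

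**(N1)** If $D_v\le -K$ on $[0,t]$, then $v$ fires by time $t$ with probability at most $p$.

**(N2)** If $D_v\ge K$ on $[t-h,t]$, then $v$ fires by time $t$ with probability at least $1-p$.

For example, let $v$ fire at an instantaneous rate $f(D_v)$, where $f$ increases from $0$ to $\infty$. Then the two error probabilities are at most $Hf(-K)$ and $\exp(-hf(K))$.

## 2 Fast Simulation of Sigmoidal Neural Nets through Weak Synapses

The gates to be simulated compute $\pi(b+\sum_i r_ix_i)$, where $\pi(y):=\min(y_+,1)$. In [Maass, 1996] (see also [Maass, 1997]) the firing time of a neuron represents the weighted sum. To produce the two flat parts of $\pi$, auxiliary inhibitory neurons forbid early spikes and auxiliary excitatory neurons forbid late ones. The proof then has to treat three regimes, estimate PSP's beyond their linear segment, and allow for noise in the auxiliary neurons.

Later simulations of nets with the rectifier $y_+$ also add a separate device for the nonlinearity. [Stanojevic et al., 2023] force a spike at a deadline by an external current pulse. [Singh et al., 2023] use a special subnetwork and a sufficiently long linear segment. Both prove exact simulations for noise-free neurons that fire at most once.

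Our starting point is that by (A1) every synapse already *is* a rectifier. Consider a noise-free neuron with threshold $1$. Let it receive a PSP of weight $1$ that starts at time $-1$, and weak PSP's of weights $\eta r_u$ that start at times $-z_u$. Within the range of (A1) it fires at the time $-z$ given by
$$z=\eta\sum\nolimits_u r_u\,(z_u-z)_+ . \tag{1}$$
For small $\eta$ the $z$ on the right is negligible. Thus the neuron computes a *weighted sum of rectified inputs*, reduced by the factor $\eta$. Since rectification commutes with positive factors, we can let the signals shrink from layer to layer and amplify them once at the end.

Several ingredients are borrowed. The reference spike, the use of its weight to normalize a slope, and the suppression of noise by scaling all weights come from [Maass, 1996]. [Singh et al., 2023] write the potential as a sum of rectifiers. [Stanojevic et al., 2023] rescale rectifier nets and note that a dominant ramp keeps the potential increasing. Expanding a firing time to first order in a weak input is standard for coupled oscillators [Hoppensteadt & Izhikevich, 1997]. What we add is the use of (1) as the only nonlinearity of the simulation.

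Inputs and outputs are coded as in [Maass, 1996]. An input $x_i\in[0,1]$ is a single spike at time $T-\gamma x_i$, where $T\ge\gamma$ is fixed. One further input neuron $a_0$ fires once, at time $T$. An output neuron delivers the value $x\in[0,1]$ if its only spike up to time $T_{out}$ occurs at $T_{out}-\gamma x$.

**Theorem 2.1** *Let $N$ be a feedforward net of $\pi$-gates with $L$ layers, and let $\varepsilon,\delta>0$. There is a network of noisy spiking neurons which, for every input in $[0,1]^m$, delivers with probability at least $1-\delta$ all outputs of $N$ in temporal coding with error at most $\varepsilon$. Its computation time is $T_{out}-T=2(L+2)\gamma$, whatever $\varepsilon$, $\delta$ and the number of gates may be.*

We will specify *nominal* weights and resting thresholds. The actual ones are $\lambda$ times as large, for one large factor $\lambda$. Let $P$ and $\theta$ be the nominal potential and threshold of a neuron $v$, for given spike trains of the earlier layers. We say that $P$ *rises steadily until time $t$* if on $[0,t]$ it is continuous and piecewise linear, vanishes up to some instant, and has slope at least $1/2$ from then on. It suffices to evaluate such a potential at a single point.

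**Lemma 2.2** *Given $h,H,p>0$, take $K$ from (N1) and (N2), and let $\lambda\ge (K+B)/h$. Suppose that $h\le e<\theta$, that $P$ rises steadily until time $\tau+5e\le H$, and that $|P(\tau)-\theta|\le e$. Then with probability at least $1-2p$ the first spike of $v$ lies within $5e$ of $\tau$.*

**Proof:** Since $P(\tau)>0$, the rise begins before $\tau$. For $t\le\tau-4e$ we have $P(t)\le\max(0,P(\tau)-2e)\le\theta-e$, hence $D_v(t)\le-\lambda e+B\le -K$. For $t\in[\tau+4e,\tau+5e]$ we have $P(t)\ge P(\tau)+2e\ge\theta+e$, hence $D_v(t)\ge K$. Now apply (N1) and (N2). ∎

**Proof of Theorem 2.1:** We may assume $\varepsilon<1$. We take $\gamma$ as the unit of time, so that $\gamma=1<\Delta$.

*Step 1: Rewriting $N$.* By inserting gates that copy a value in $[0,1]$, we may assume that all edges join consecutive layers and that all outputs lie in layer $L$. Since
$$\pi(y)=y_+-(y-1)_+ ,$$
we replace each gate with argument $y$ by the two variables $y$ and $y-1$. The inputs $x_i=(x_i)_+$ are the variables of layer $0$. In a new layer $q:=L+1$ we add, for each output $o$ of $N$, the variable $\varepsilon/2+(1-\varepsilon)o$. It lies in $[\varepsilon/2,\,1-\varepsilon/2]$ and within $\varepsilon/2$ of $o$. Every variable in layers $1,\dots,q$ now has the form
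$$y_v=b_v+\sum\nolimits_u r_{u,v}\,(y_u)_+ , \tag{2}$$
where $u$ runs through the preceding layer.

Let $W\ge1$ bound all $|b_v|$, all $\sum_u|r_{u,v}|$, and all $|y_v|$ for inputs in $[0,1]^m$. Put
$$C_\ell:=W(10W)^\ell,\qquad T_\ell:=T+2\ell,\qquad T_{out}:=T_{q+1}.$$
Fix a sufficiently small $\eta>0$. The required smallness and the constants in $O(\eta)$ depend only on $W,q,\varepsilon$, and not on the input.

The network has one neuron for each variable and one further neuron for each output. Let $k$ be the number of its non-input neurons. We choose $\lambda$ as in Lemma 2.2 for $h:=\eta^{q+1}$, $H:=T_{out}$ and $p:=\delta/(2k)$.

*Step 2: Computing on a shrinking scale.* A neuron $v$ in layer $\ell\in\{1,\dots,q\}$ has threshold $\theta:=1-\eta^\ell b_v$ and receives

- a synapse from $a_0$ with weight $1$ and delay $2\ell-1$,
- a synapse from each $u$ in layer $\ell-1$ with weight $\eta r_{u,v}$ and delay $2$.

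For $0\le\ell\le q$ we call a neuron $v$ in layer $\ell$ *correct* if its first spike occurs at a time $T_\ell-z_v$ with
$$|z_v-\eta^\ell y_v|\le C_\ell\,\eta^{\ell+1}. \tag{3}$$
The neurons of layer $0$ are correct. Let $v$ lie in layer $\ell\ge1$, and suppose that all earlier layers are correct. We check the hypotheses of Lemma 2.2 for
$$\tau:=T_\ell-\eta^\ell y_v,\qquad e:=2WC_{\ell-1}\,\eta^{\ell+1}.$$
For small $\eta$ we have $h\le e<\theta$ and $\tau+5e=T_\ell+O(\eta)\le H$.

Every predecessor $u$ in layer $\ell-1$ has $z_u\le1$, so no PSP starts before $T_\ell-1$. As $\Delta>1$, no PSP leaves its linear segment by time $\tau+5e$. Second spikes have no effect by then either. Indeed, input neurons have none, and any other $u$ has $z_u=O(\eta)$, so that by (A2) its second PSP cannot start before $T_\ell+1-O(\eta)$. Hence up to time $\tau+5e$
$$P(T_\ell+s)=(s+1)_+ +\eta\sum\nolimits_u r_{u,v}\,(s+z_u)_+ .$$
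This vanishes for $s\le-1$ and has slope at least $1-\eta W\ge1/2$ afterwards, so $P$ rises steadily. Substituting $s=-\eta^\ell y_v\ge -1$ and using first (2) and then (3), we get
$$|P(\tau)-\theta|=\eta\,\Big|\sum\nolimits_u r_{u,v}\big[(z_u-\eta^\ell y_v)_+-(\eta^{\ell-1}y_u)_+\big]\Big|\le \eta W\,(C_{\ell-1}+W)\,\eta^\ell\le e .$$
Since $5e=C_\ell\,\eta^{\ell+1}$, Lemma 2.2 shows that $v$ is correct with probability at least $1-2p$.

*Step 3: Amplifying.* Let $A:=\eta^{-q}$. For each $v$ in layer $q$, the corresponding output neuron has threshold $1$ and receives

- a synapse from $v$ with weight $A$ and delay $1$,
- a synapse from $a_0$ with weight $1-A$ and delay $2q+1$.

Suppose that layers $0,\dots,q$ are correct. Put $\tau:=T_{out}-y_v$ and $e:=C_q\eta\ge h$. Then (3) says that $|Az_v-y_v|\le e$. For small $\eta$ we have $5e<\varepsilon/2\le y_v$, hence $e<1$, $\tau+5e\le H$ and $z_v>0$.

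The first PSP starts at $T_{out}-1-z_v$. The time from there to $\tau+5e$ is $1-y_v+O(\eta)<1$. By (A1) and (A2) we therefore have, up to time $\tau+5e$,
$$P(T_{out}+s)=A\,(s+1+z_v)_+ +(1-A)\,(s+1)_+ .$$
The successive slopes are $0$, $A$ and $1$, so $P$ rises steadily. Moreover
$$|P(\tau)-1|=|Az_v-y_v|\le e .$$
By Lemma 2.2, with probability at least $1-2p$ the first spike occurs at a time $T_{out}-x$ with $|x-y_v|\le 5e<\varepsilon/2$. In that case $0<x<1$ and $|x-o|\le\varepsilon$, and by (A2) there is no further spike up to time $T_{out}$.

Each of the $k$ neurons thus fails with probability at most $2p$, given that no neuron of an earlier layer has failed. The probability of any failure is at most $2kp=\delta$. ∎

## 3 Universal Approximation in Constant Time

If $\sigma:\mathbf R\to\mathbf R$ is continuous and not a polynomial, then the linear combinations of the functions $\sigma(w\cdot x+b)$ are uniformly dense in $C([0,1]^m)$ [Leshno et al., 1993]. Following [Maass, 1996], we combine this fact with Theorem 2.1.

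**Corollary 3.1** *For every continuous $F:[0,1]^m\to[0,1]^{m'}$ and all $\varepsilon,\delta>0$, some network of noisy spiking neurons computes $F$ in temporal coding in time $8\gamma$, on each input with error at most $\varepsilon$ with probability at least $1-\delta$.*

**Proof:** Approximate each component of $F$ within $\varepsilon/2$ by such a linear combination with $\sigma=\pi$. Applying $\pi$ to the result does not increase the error, and yields a net of $\pi$-gates with $L=2$. Simulate this net within $\varepsilon/2$. ∎

## 4 One Spiking Neuron can do the Work of $n-1$ Sigmoidal Gates

For $n\ge2$ and $s\in[0,\infty)^n$, the *element distinctness function* $ED_n(s)$ equals $1$ if two coordinates of $s$ coincide, and $0$ if any two coordinates differ by at least $1$. It is unspecified otherwise. We need it only on the cube $[0,3n]^n$.

As observed in [Maass, 1996], one noisy spiking neuron computes $ED_n$ by firing or staying silent. Suppose that the excitatory response function is continuous and nonnegative, has maximum $\mu$, and vanishes outside an interval of length $c$. Code $s_i$ by a spike at time $c(3n-s_i)$, and use equal delays, weights $\lambda$ and threshold $3\lambda\mu/2$. If $ED_n(s)=0$, the PSP's do not overlap, and the potential never exceeds $\lambda\mu$. If $ED_n(s)=1$, the potential is at least $7\lambda\mu/4$ on an interval of fixed positive length. All PSP's end by a fixed time $H$. For large $\lambda$, (N1) and (N2) make the answer at time $H$ as reliable as we wish.

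[Maass, 1996] shows that a sigmoidal net for $ED_n$ needs at least $\frac{n-4}{2}-1$ hidden units. That proof rests on the theorem of [Sontag, 1997] about the number of parameters needed to shatter all sets of a given size. We use instead the elementary fact that a net is constant along the kernel of its input weights. This is a familiar tool for lower bounds on width, see e.g. [Safran et al., 2023, Theorem 4.4] and [Cheng et al., 2026, Proposition 3.2]. In the following, each gate may apply an *arbitrary* function to an affine combination of network inputs and outputs of earlier gates.

**Theorem 4.1** *In any feedforward net that computes $ED_n$ on $[0,3n]^n$, at least $n-1$ gates receive an edge from an input. In particular the net has at least $n-2$ hidden units.*

**Proof:** Suppose that at most $n-2$ gates receive such an edge. Then some nonzero $a\in\mathbf R^n$ with $a_n=0$ is orthogonal to the input weight vectors of all these gates, since this amounts to at most $n-1$ homogeneous linear equations. By induction along the net, each gate has the same output on $s+a$ as on $s$, for every $s$.

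Scale $a$ so that $a_j=1=\max_i|a_i|$ for some $j<n$. Put $s_i:=3i$ for $i<n$ and $s_n:=3j$. Both $s$ and $s+a$ lie in $[0,3n]^n$, and $ED_n(s)=1$. In $s+a$ the coordinates $n$ and $j$ equal $3j$ and $3j+1$, while every other coordinate $i$ lies within $1$ of $3i$. Hence $ED_n(s+a)=0$, a contradiction. ∎

For $n=10\,000$, the example in [Maass, 1996], the bound rises from $4997$ to $9998$ hidden units.

## 5 Conclusions

The simulation theorem reduces to one lemma about rising potentials and two evaluations of a potential at a single point. The construction keeps the original coding of inputs and outputs and works for every $\gamma<\Delta$, whereas the original proof for noisy neurons takes $\gamma<\Delta/3$. It needs no assumption about the shape of PSP's after their linear segment.

The price is paid in quantities that Theorem 2.1 does not restrict. Our network has two more layers than $N$, so Corollary 3.1 uses three hidden layers where the gate-by-gate construction of [Maass, 1996] uses one, besides its auxiliary neurons. Our hidden neurons also work on finer time scales, which calls for a larger factor $\lambda$. The construction is meant as a short proof, and we make no claim for its biological plausibility.

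## References

[Cheng et al., 2026] Z. Cheng, L.-L. Wang, and Z. Wang, "Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity", arXiv:2609.35628.

[Hoppensteadt & Izhikevich, 1997] F. C. Hoppensteadt and E. M. Izhikevich, *Weakly Connected Neural Networks*, Springer, 1997.

[Leshno et al., 1993] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function", *Neural Networks*, vol. 6, pp 861–867, 1993.

[Maass, 1996] W. Maass, "Noisy spiking neurons with temporal coding have more computational power than sigmoidal neurons", *Advances in Neural Information Processing Systems 9* (NIPS 1996), pp 211–217. We refer to the version with an Appendix.

[Maass, 1997] W. Maass, "Fast sigmoidal networks via spiking neurons", *Neural Computation*, vol. 9, pp 279–304, 1997.

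[Safran et al., 2023] I. Safran, D. Reichman, and P. Valiant, "How many neurons does it take to approximate the maximum?", arXiv:2307.09212.

[Singh et al., 2023] M. Singh, A. Fono, and G. Kutyniok, "Expressivity of spiking neural networks", arXiv:2308.08218.

[Sontag, 1997] E. D. Sontag, "Shattering all sets of $k$ points in 'general position' requires $(k-1)/2$ parameters", *Neural Computation*, vol. 9, pp 337–348, 1997.

[Stanojevic et al., 2023] A. Stanojevic, S. Woźniak, G. Bellec, G. Cherubini, A. Pantazi, and W. Gerstner, "An exact mapping from ReLU networks to spiking neural networks", arXiv:2212.12522.
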